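# Reduce at a Price: The Precision Needed to Merge Jointly Sparse Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**—Vectors that share $K$ non-zero locations can be recovered by merging their measurements with random weights and solving one sparse recovery problem. Mishali and Eldar proved this for absolutely continuous weights and a sensing matrix of Kruskal rank at least $2K$. Each assumption alone is easily relaxed: weights of $\log K+O(1)$ bits suffice with high probability, and for data of rank $r$ so does Kruskal rank $2K-r+1$. We show that relaxing both is expensive. For large $K$, $2\le r\le K/2$ and dimension $n\ge 2^{K^2}$, we construct a real system of Kruskal rank $2K-r+1$ in which *every* choice of integer weights of up to $cK\log n/\log^2K$ bits admits a $K$-sparse solution on a wrong support. This is optimal up to a factor $O(\log^2K)$. For $r\ge3$ the wrong solution has fewer than $K$ non-zeros, so an exact $\ell_0$ solver fails under any amount of boosting. In dimensions as small as $K^{1+\varepsilon}$, no fixed power of $\log K$ bits suffices. The results are worst-case statements in exact arithmetic.

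## I. Introduction

Sparse vectors often come in families with a common support. In the multiple measurement vectors (MMV) model one observes $Y=A\bar X$, where $A$ has $n$ columns and $\bar X$ has at most $K$ non-zero rows. Sharing a support makes the solution easier to identify. Let $\sigma(A)$ be the Kruskal rank of $A$, and let $r=\operatorname{rank}Y$. Uniqueness for a single measurement vector (SMV) is guaranteed by $\sigma(A)\ge2K$, whereas for an MMV system it is enough that

$$\sigma(A)\ge 2K-r+1. \tag{1}$$

See [2], [3], and [4] for the sharpness of this condition.

Mishali and Eldar [1] reduced MMV to SMV by replacing $Y$ with $Ya$ for a random vector $a$. Their Theorem 3 shows that the merged problem has a unique $K$-sparse solution, whose support is correct with probability one. It assumes that $\sigma(A)\ge2K$ and that $a$ is absolutely continuous. Their ReMBo algorithm repeats the merging until an SMV solver returns a sparse answer. Van den Berg and Friedlander [5] analyzed this boosting step for $\ell_1$ minimization.

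The first assumption gives up the benefit of the rank in (1), and the second cannot be met with fixed-point weights. We ask how far the theorem extends without them. Either one can be removed by a short argument, which suggests that weights of modest precision should also work under (1).

Our main contribution is to show that they do not. For large $K$, $2\le r\le K/2$ and $n\ge2^{K^2}$, we determine the worst-case precision under (1) up to a factor $O(\log^2K)$. In the case $r=2$, lowering the Kruskal rank from $2K$ to $2K-1$ raises the precision from $O(\log K)$ bits to nearly $K\log n$ bits. All short integer weights fail on the same instance, so neither their distribution nor an adaptive choice matters. Our second contribution treats $n\ge K^{1+\varepsilon}$, where the required precision still exceeds every fixed power of $\log K$. For comparison, the direct approach of giving each weight vector its own decoy columns defeats only $O(\log n)$ bits.

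The closest earlier work is in coding theory, where the behavior of error supports under random combinations is studied under the names proximity gaps and correlated agreement; see [6] for a formulation with parity-check matrices. Examples with many exceptional combinations are known over finite fields at radii beyond half the minimum distance [7]–[9]. Here the field is $\mathbb R$, the radius for $r=2$ is exactly half the minimum distance, and the exceptional set must contain an entire prescribed grid.

Over $\mathbb R$, Bhattiprolu et al. [10] construct subspaces whose nearly sparsest vectors project onto a whole Boolean cube. A target may have several sparse preimages there, which we must exclude. Two of our ingredients come from elsewhere. Signed combinations of local views with consistent marginals are the super-assignments of Dinur, Kindler, Raz and Safra [11]. Lemma 4 is a characteristic-zero version of the expansion argument of Kalev and Ta-Shma [12], and we include its proof.

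Section II states the results. Section III reduces the lower bounds to the existence of a sparse encoder, which is constructed in Section IV. Parameters are chosen in Section V.

## II. Merging with Finite Precision

### A. Model

All matrices are real and logarithms are binary. We write $I(x)$ for the support of a vector and $I(X)$ for the set of non-zero rows of a matrix. Either object is $K$-sparse if this set has at most $K$ elements. The Kruskal rank $\sigma(A)$ is the largest $k$ such that every $k$ columns of $A$ are independent.

Let $Y=A\bar X$ have rank $r\ge1$, with $\bar X$ a $K$-sparse matrix and $S=I(\bar X)$. Under (1), $\bar X$ is the only $K$-sparse solution [1, Proposition 1].

**Definition 1.** A vector $a$ is *faithful* if $\bar Xa$ is the only $K$-sparse solution of $Ax=Ya$ and $I(\bar Xa)=S$.

### B. Sufficient Precision

**Proposition 1.** *Let the entries of $a$ be independent and uniform on a finite set $\Omega\subset\mathbb R$.*

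1. *If $\sigma(A)\ge2K$, then $a$ is faithful with probability at least $1-K/|\Omega|$.*
2. *If (1) holds, then $a$ is faithful with probability at least $1-\binom nK/|\Omega|$.*

*Under (1), an absolutely continuous $a$ is faithful with probability one.*

*Proof.* A proper subspace contains $a$ with probability at most $1/|\Omega|$, or zero in the absolutely continuous case. If $\sigma(A)\ge2K$, then $K$-sparse solutions are unique. Failure therefore requires $a$ to be orthogonal to a non-zero row of $\bar X$, which proves the first claim.

Under (1) we have $\sigma(A)\ge K+1$, so a $K$-sparse solution whose support contains $S$ equals $\bar Xa$. Hence an unfaithful $a$ satisfies $Ya\in\operatorname{span}A_T$ for some set $T$ of $K$ columns with $S\not\subseteq T$. For each such $T$, these vectors $a$ form a proper subspace, since otherwise $Y$ would have a second $K$-sparse solution. A union bound completes the proof. ∎

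### C. Necessary Precision

**Definition 2.** A *$b$-bit trap* with parameters $(n,K,r)$ consists of a $(2K-r+1)\times n$ matrix $A$ with $\sigma(A)=2K-r+1$ and an $n\times r$ matrix $\bar X$ of rank $r$ with exactly $K$ non-zero rows. For every $a\in\mathbb Z^r$ with $\|a\|_\infty\le2^b$, the system $Ax=A\bar Xa$ must have a $K$-sparse solution with $I(x)\ne S$. If $r\ge3$, it must have a $(K-1)$-sparse solution.

A trap satisfies (1), so its MMV solution is unique, yet no short integer vector is faithful. Suppose that $r\ge3$ and ReMBo uses such weights with a solver that finds a sparsest solution. Every answer passes the stopping test of ReMBo, and none has support $S$. Checking the answer against all of $Y$ detects the error, but further iterations do not correct it.

**Theorem 1.** *There are absolute constants $c,K_0>0$ such that, for $K\ge K_0$, $2\le r\le K/2$ and $n\ge2^{K^2}$, there is a $b$-bit trap with*

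$$b=\frac{cK\log n}{\log^2K}.$$

**Theorem 2.** *Fix $\gamma,\varepsilon>0$. For $K\ge K_0(\gamma,\varepsilon)$, $2\le r\le K/2$ and $n\ge K^{1+\varepsilon}$, there is a $b$-bit trap with $b=(\log K)^\gamma$.*

Table I compares these bounds with Proposition 1.

**Table I.** Bits per integer weight for success probability $0.99$ on every instance ($K$ large, $2\le r\le K/2$).

| Assumption | Sufficient | Insufficient |
|---|---|---|
| $\sigma(A)\ge2K$ | $\log K+O(1)$ | |
| (1), $n\ge2^{K^2}$ | $K\log n+O(1)$ | $cK\log n/\log^2K$ |
| (1), $n\ge K^{1+\varepsilon}$ | $K\log n+O(1)$ | $(\log K)^\gamma$ |

## III. From Sparse Encoders to Traps

### A. Objective

We design the null space of $A$. It must contain the difference between the true solution and a decoy for every short weight vector, and it must contain no vector sparse enough to violate (1). The following object supplies the decoys.

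**Definition 3.** Let $q\in\{2,3\}$. A *$(w,b)$-encoder* of length $n_0$ is a subspace $\mathcal C\subseteq\mathbb R^{n_0}$ with a linear map $\Phi:\mathcal C\to\mathbb R^q$ such that:

- **(E1)** every $a\in\mathbb Z^q$ with $\|a\|_\infty\le2^b$ equals $\Phi e$ for a $w$-sparse $e\in\mathcal C$;
- **(E2)** every non-zero $e\in\mathcal C$ has $|I(e)|\ge w$;
- **(E3)** every non-zero $e\in\ker\Phi$ has $|I(e)|>2w$.

The length can always be increased by appending zeros.

### B. Method

**Proposition 2.** *Let $2\le r\le K$, $q=\min(r,3)$ and $w=K-r+2$. A $(w,b)$-encoder of length $n-K$ yields a $b$-bit trap with parameters $(n,K,r)$.*

The proof appends generic coordinates in two stages, using the following lemma.

**Lemma 1.** *Suppose that every non-zero vector of a subspace $\mathcal C$ has at least $w$ non-zeros, and let $\Phi$ be a linear map on $\mathcal C$. For almost every matrix $G$ with $k$ rows,*

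$$|I(G\Phi e)|+|I(e)|\ge k+w\qquad\text{whenever }\Phi e\ne0.$$

*Proof.* Let $T=I(e)$, and let $\mathcal C_T$ consist of the vectors of $\mathcal C$ supported in $T$. Such a vector is determined by any $|T|-w+1$ of its entries in $T$. Thus $j=\dim\Phi(\mathcal C_T)\le|T|-w+1$. For almost every $G$, simultaneously for all $T$, any $j$ rows of $G$ are independent as functionals on $\Phi(\mathcal C_T)$. Then $G\Phi e$ has at most $j-1\le|T|-w$ zeros. ∎

*Proof of Proposition 2.* Put $K_1=w+q-2$ and $K_2=r-q$, so that $K_1+K_2=K$. Choose a $K_1\times q$ matrix $G$ as in Lemma 1, of rank $q$ and without zero rows. Every non-zero vector $(G\Phi e,-e)$ has at least $K_1+w$ non-zeros. This follows from the lemma if $\Phi e\ne0$, and from (E3) and $K_1\le w+1$ otherwise.

Apply the lemma again, to this space with the identity map and $K_2$ rows. We obtain a linear map $\Psi:\mathcal C\to\mathbb R^{K_2}$ such that every non-zero vector of

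$$\mathcal N=\{(G\Phi e,\ \Psi e,\ -e):e\in\mathcal C\}\subseteq\mathbb R^n$$

has at least $K+w=2K-r+2$ non-zeros. A matrix with null space $\mathcal N$ thus has Kruskal rank at least $2K-r+1$. Multiply it on the left by a generic matrix with $2K-r+1$ rows. The product $A$ has $\sigma(A)=2K-r+1$ and annihilates $\mathcal N$. Set

$$\bar X=\begin{pmatrix}G&0\\0&\mathrm{Id}_{K_2}\\0&0\end{pmatrix}.$$

Given an integer vector $a=(a',a'')$ with $a'\in\mathbb Z^q$ and $\|a\|_\infty\le2^b$, choose $e$ for $a'$ by (E1). Then

$$x=\bar Xa-(G\Phi e,\Psi e,-e)=(0,\ a''-\Psi e,\ e)$$

solves $Ax=A\bar Xa$. It vanishes on the first $K_1$ elements of $S$ and has at most $K_2+w=K-(q-2)$ non-zeros. ∎

## IV. Construction of the Encoder

### A. Paradigm

We store the target $a$ in the *locations* of the non-zeros of $e$. The digits of a multiple of $a$ are spread over many short, overlapping views, and each view is represented by an indicator vector.

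There are two threats to (E3). First, two encodings of proportional targets can be combined into a $2w$-sparse vector of $\ker\Phi$. We therefore allow only one representative of each direction. Second, a signed combination of indicators might be supported on few views and cancel in all their overlaps. An expansion property of polynomials rules this out.

**Proposition 3.** *Let $q\in\{2,3\}$, and let $t\ge2$, $h\ge50$, $\beta\ge2$ and $N$ be integers. Put $f=\lceil t\log N\rceil$ and $w_0=tN^{t-1}$. Assume that*

$$N\ge60tfh,\qquad N\ge3h^{t-1},\qquad\beta^h\ge4N^2. \tag{2}$$

*Let $H=N^h$ if $t=2$, and $H=\max(N^h,\beta^h)$ otherwise. For every integer $w\ge3w_0$ there is a $(w,b)$-encoder with $b=h^t\log\beta/300$ whose length satisfies*

$$\log n_0\le\log(ww_0)+14h(f+2)^{t-1}\bigl(\log\beta+(t-1)\log(hH)\bigr). \tag{3}$$

The rest of this section proves the proposition. Throughout,

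$$D=\beta^h,\qquad\ell=\lfloor h^{t-1}/14\rfloor,\qquad R=D^\ell.$$

### B. One Representative per Direction

We single out a multiple of the target whose first coordinate contains a certificate of its own correctness. Consider the *small unknowns*

$$\rho,\ \rho',\qquad u_i,\ v_i,\ g_i,\ g_i',\ k_i\quad(2\le i\le q),$$

which are integers in $[0,R)$, and the *large unknowns* $z_2,\dots,z_q$, which are integers in $[0,R^{14})$. There are at most 14 unknowns. An *assignment* is any choice of values in these ranges.

List the small unknowns as $\xi_0=\rho,\ \xi_1=\rho',\ \xi_2,\dots$. Choose $\Theta$ such that $\Theta-1$ is a prime strictly between $R$ and $2R$, and define

$$z_1=1+\sum_\nu\Theta^\nu\xi_\nu,\qquad z=(z_1,\dots,z_q). \tag{4}$$

Then $1\le z_1\le\Theta^{12}\le R^{13}$. Since $\Theta>R$, *the vector $z$ determines the assignment*. An assignment is *valid* if

$$\begin{gathered}
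g_iv_i=1+k_iu_i,\qquad g_i+g_i'=u_i\qquad(2\le i\le q),\\
\rho+\rho'+1=u_2u_3,\\
z_2u_2=z_1v_2,\qquad z_3u_2u_3=z_1v_3.
\end{gathered} \tag{5}$$

For $q=2$, read $u_3=1$ and omit the last equation. For every assignment, both sides of each equation lie in $[0,R^{16})$.

**Lemma 2.** *Two valid assignments with proportional vectors $z$ coincide. Every vector of $q$ positive integers smaller than $\sqrt R$ is proportional to the vector $z$ of a valid assignment.*

*Proof.* The first line of (5) says that $u_i,v_i$ are positive and coprime, and that $g_i$ is the inverse of $v_i$ modulo $u_i$ in $[1,u_i]$. By the last line, $v_2/u_2$ and $v_3/u_3$ are the reduced forms of $z_2/z_1$ and $u_2z_3/z_1$. The direction of $z$ therefore determines all small unknowns except $\rho,\rho'$.

By coprimality, the last line has integer solutions $z_2,z_3$ exactly when $u_2u_3$ divides $z_1$. Eliminating $\rho'$ gives $z_1=C-(\Theta-1)\rho$, where the integer $C$ depends only on the direction. The prime $\Theta-1$ exceeds $u_2$ and $u_3$, so exactly one $\rho\in[0,u_2u_3)$ gives divisibility. This proves uniqueness.

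For a positive integer vector with entries below $\sqrt R$, the same steps produce a solution of (5). It has $u_i<\sqrt R$, $k_i<v_i<R$ and $z_i<R^{13}\sqrt R$. All unknowns are therefore in range. ∎

### C. Local Views

A *message* $U$ consists of one real array for each unknown. Each array has $t$ axes, indexed by $0,\dots,h-1$. Fixing the first $t-1$ indices to $l=(l_1,\dots,l_{t-1})$ gives a *word* $U_{\xi,l}\in\mathbb R^h$ of the unknown $\xi$. Put

$$[l]=\sum_{\alpha<t}l_\alpha h^{\alpha-1},\qquad\operatorname{val}(x)=\sum_{i<h}x_i\beta^i.$$

The message gives $\xi$ the value

$$\sum_lD^{[l]}\operatorname{val}(U_{\xi,l}). \tag{6}$$

A word is *legal* if its entries lie in $\{0,\dots,\beta-1\}$ and it vanishes whenever $[l]\ge\ell$ (for a small unknown) or $[l]\ge14\ell$ (for a large one). Messages with only legal words correspond bijectively to assignments, and we identify the two.

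For $1\le\alpha\le t$ and $1\le j\le N$, define an $(f+2)\times h$ matrix $M_{\alpha,j}$ as follows.

- The first $f$ rows map the coefficients of a polynomial $p$ of degree less than $h$ to its *jet* $J_jp=(p(j),p'(j),\dots,p^{(f-1)}(j))$.
- The *selection row* picks the coordinate $(j-1)\bmod h$.
- For $\alpha<t$, the *test row* has $i$th entry $D^{ih^{\alpha-1}}\bmod(D-j)$. For $\alpha=t$ it is zero.

All entries are integers in $[0,H]$. For the jets this follows from $h\le N$. For the test rows it follows from reduction modulo $D-j$, using $D^i\equiv j^i$ when $t=2$.

A *cell* is a point $(j_1,\dots,j_t)\in\{1,\dots,N\}^t$. A *line* is a set of $N$ cells obtained by fixing all coordinates but one, so there are $w_0$ lines. The *view* of $U$ on a line is obtained by applying $M_{\alpha,j_\alpha}$ to every array along each fixed axis $\alpha$. Any object of this shape can be *projected* to a cell of the line by applying the matrix of the remaining axis. A family $(x_\lambda)$, indexed by lines, is *compatible* if at each cell all the projections agree.

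**Lemma 3.** *Every compatible family consists of the views of a message.*

*Proof.* Treat each unknown separately. Stack the matrices $M_{\alpha,j}$ into $M_\alpha$, which is injective because of the selection rows. The common projections form an array $F$ whose fibers along axis $\alpha$ lie in the range of $M_\alpha$. Hence $F$ is fixed by $M_\alpha M_\alpha^\dagger$ acting along that axis. It follows that $F=(\bigotimes_\alpha M_\alpha)U$ with $U=(\bigotimes_\alpha M_\alpha^\dagger)F$. By injectivity, $x_\lambda$ is the view of $U$ on $\lambda$. ∎

Validity can be checked on single views. On the line $(j_1,\dots,j_{t-1},*)$, the selection rows display the words $U_{\xi,l}$ with $l_\alpha=(j_\alpha-1)\bmod h$. In particular, $U_{\xi,l}$ is displayed on $\lambda(l)=(l_1+1,\dots,l_{t-1}+1,*)$. On the *diagonal line* $(j,\dots,j,*)$, the test rows display one vector for each unknown. For an integer message, its $\operatorname{val}$ is congruent to (6) modulo $D-j$.

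Let the *alphabet* $\Sigma_\lambda$ consist of all objects with the shape of a view on $\lambda$ and with integer entries in $[0,\beta(hH)^{t-1})$, subject to two tests:

1. On a line along axis $t$, the displayed words are legal.
2. On the $j$th diagonal line, the displayed residues satisfy (5) modulo $D-j$.

All views of a valid assignment lie in their alphabets. Conversely,

$$\text{a message whose views all lie in their alphabets is a valid assignment.} \tag{7}$$

Indeed, its words are legal, and (5) holds modulo $\Gamma=\operatorname{lcm}(D-1,\dots,D-N)$. The partial fraction expansion of $(N-1)!/\prod_j(D-j)$ has integer coefficients, so $\Gamma$ times this number is a positive integer. By (2),

$$\Gamma\ge\Bigl(\frac{D-N}{N}\Bigr)^N\ge D^{N/2}\ge R^{16}.$$

Thus (5) holds over the integers.

We now define the linear space. Consider vectors $e=(e_\lambda)$ with $e_\lambda:\Sigma_\lambda\to\mathbb R$. Regard $e_\lambda$ as a signed measure, and call its support points *atoms*. Its *marginal* at a cell of $\lambda$ is obtained by projecting the atoms and adding the weights of those that coincide. Let $\mathcal C_0$ be the space of vectors for which, at every cell, all lines through that cell give the same marginal. All the $e_\lambda$ then have the same total weight, denoted $\operatorname{mass}(e)$.

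Define a linear map $\Phi_0:\mathcal C_0\to\mathbb R^q$ as follows. In (6), replace $U_{\xi,l}$ by the weighted sum of the corresponding words displayed by the atoms of $e_{\lambda(l)}$. Then form $z$ by (4), with $\operatorname{mass}(e)$ in place of the constant $1$. For a valid assignment $U$, the indicators of its views form a vector $e(U)\in\mathcal C_0$ with

$$|I(e(U))|=w_0,\qquad\Phi_0e(U)=z(U). \tag{8}$$

### D. Spreading of Atoms

The next lemma adapts the differential-equation argument of [12].

**Lemma 4.** *Let $P$ be a finite set of real polynomials of degree less than $h$, with $|P|fh<2^f$. Then*

$$\sum_{j=1}^N\bigl(|P|-|J_jP|\bigr)\le fh|P|.$$

*Proof.* It suffices to show that a non-empty $P$ has a member that shares its jet with another member for fewer than $fh$ values of $j$. We can then remove that member and use induction.

For a multilinear polynomial $Q(y_0,\dots,y_{f-1})$, write $Q[p]=Q(p,p',\dots,p^{(f-1)})$. This is a polynomial of degree less than $fh$. Requiring $Q[p]=0$ for all $p\in P$ imposes at most $|P|fh$ linear conditions on $2^f$ coefficients. Choose a non-zero solution $Q$ of least degree.

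Since $Q$ is not constant, we can write $Q=y_iQ_1+Q_0$, where $Q_1\ne0$ and both $Q_0,Q_1$ involve only $y_0,\dots,y_{i-1}$. By minimality, $Q_1[p]\ne0$ for some $p\in P$.

Suppose that $j$ is not a root of $Q_1[p]$ and that another $\tilde p\in P$ has the same jet at $j$. Then $\tilde p-p$ vanishes at $j$ to some exact order $\mu\ge f>i$. Subtracting the two equations gives

$$0=(\tilde p-p)^{(i)}Q_1[p]+\tilde p^{(i)}\bigl(Q_1[\tilde p]-Q_1[p]\bigr)+\bigl(Q_0[\tilde p]-Q_0[p]\bigr).$$

The first term vanishes at $j$ to order exactly $\mu-i$, and the others to order at least $\mu-i+1$. This is impossible. Hence $p$ shares its jet only at roots of $Q_1[p]$. ∎

**Lemma 5.** *Let $e\in\mathcal C_0$ have fewer than $3w_0$ non-zeros.*

1. *For $\kappa\in\{2,3\}$, if one line has at least $\kappa$ atoms, then at least $0.9w_0$ lines do.*
2. *If no line has more than two atoms, then all lines with two atoms carry the same unordered pair of weights.*

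*Proof.* Let $P$ be the set of atoms on a line. By (2), $|P|fh<3w_0fh<N^t\le2^f$. Read along the free axis, each atom is a list of polynomials of degree less than $h$. Choose one linear combination of the list entries that is injective on $P$. Atoms with equal projections at the $j$th cell give polynomials with equal jets at $j$.

If $P$ has $s_j$ distinct projections at that cell, at least $2s_j-|P|$ of them come from a single atom and cannot cancel. Let $s_j'$ be the number of atoms of the marginal. Lemma 4 gives

$$\sum_j(|P|-s_j')\le2fh|P|.$$

If $|P|\ge\kappa>s_j'$, the $j$th term is at least $|P|/3$. Therefore a line with at least $\kappa$ atoms has at most $6fh\le N/(10t)$ cells with fewer than $\kappa$ atoms.

Let $Z$ be the set of cells with at least $\kappa$ atoms. In the first claim, $Z$ is non-empty. Every line that meets $Z$ has at least $\kappa$ atoms, and so has at least a fraction $1-1/(10t)$ of its cells in $Z$. Starting in $Z$ and changing the coordinates one at a time, we obtain

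$$|Z|\ge\Bigl(1-\frac1{10t}\Bigr)^tN^t\ge0.9N^t.$$

At least $0.9N^{t-1}$ lines in each direction meet $Z$, which proves the first claim.

For the second, fix a pair of weights that occurs on a line. Let $Z$ now consist of the cells with two atoms of these weights. A line meeting $Z$ carries the same pair, so again $|Z|\ge0.9N^t$. Different pairs give disjoint sets, so only one pair occurs. ∎

### E. Sparse Vectors in the Null Space

**Lemma 6.** *Let $e\in\mathcal C_0$ be non-zero. Then $|I(e)|\ge w_0$. If $\operatorname{mass}(e)=0$, then $|I(e)|\ge1.8w_0$. If $\Phi_0e=0$, then $|I(e)|\ge2.7w_0$.*

*Proof.* We may assume $|I(e)|<3w_0$. If the mass is non-zero, every line has an atom. If it is zero, some line has at least two atoms, and Lemma 5 gives $|I(e)|\ge1.8w_0$.

Now suppose that $\Phi_0e=0$ and $|I(e)|<2.7w_0$. By Lemma 5, no line has three or more atoms. Some line must carry weights of both signs. Otherwise the mass is non-zero and all weights share its sign, and since legal words are non-negative, the first coordinate of $\Phi_0e$ is non-zero.

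Call these weights $\eta$ and $-\eta'$, with $\eta,\eta'>0$. By Lemma 5 and the equality of masses,

$$e_\lambda=\eta\,\delta_{x_\lambda}-\eta'\delta_{x_\lambda'},\qquad x_\lambda,x_\lambda'\in\Sigma_\lambda,$$

on every line. Here $x_\lambda=x'_\lambda$ on lines with fewer than two atoms, and the common point is arbitrary if $e_\lambda=0$. Let $U$ and $U'$ be the assignments formed from the words displayed by $x_{\lambda(l)}$ and $x'_{\lambda(l)}$. The definition of $\Phi_0$ gives

$$\eta\,z(U)=\eta'z(U'). \tag{9}$$

Suppose first that $\eta=\eta'$. The vector $z$ determines an assignment, whether valid or not, so $U=U'$. Taking first moments of the marginals shows that the family $(x_\lambda-x_\lambda')$ is compatible. By Lemma 3 it consists of the views of a message, whose words are those of $U-U'=0$. Thus $e=0$, a contradiction.

Suppose next that $\eta\ne\eta'$. A measure $\eta\delta_y-\eta'\delta_{y'}$ then determines both $y$ and $y'$, even when they coincide. Hence $(x_\lambda)$ and $(x_\lambda')$ are each compatible. By Lemma 3 they are the views of $U$ and $U'$, which are valid by (7). Lemma 2 and (9) give $U=U'$. Since $z_1\ge1$, this forces $\eta=\eta'$, again a contradiction. ∎

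*Proof of Proposition 3.* We first move the grid into the positive and negative orthants. Put $B=\lfloor2^b\rfloor$ and $\psi(a)=\sum_{i\le q}(2B+1)^{i-1}a_i$. Define an invertible linear map $W$ by

$$(Wa)_1=(B+1)\psi(a),\qquad(Wa)_i=(B+1)\psi(a)+a_i\quad(i\ge2).$$

For a non-zero integer vector $a$ with $\|a\|_\infty\le B$, we have $\psi(a)\ne0$. All entries of $Wa$ then have the sign of $\psi(a)$ and magnitude less than $(3B)^4$. Moreover,

$$\tfrac18\log R-b\ge h^t\log\beta\,\bigl(\tfrac1{224}-\tfrac1{300}\bigr)>2,$$

so $(3B)^4\le\sqrt R$. By Lemma 2 and (8), the map $\Phi=W^{-1}\Phi_0$ sends a multiple of some $e(U)$ to $a$.

Next let $L=\lfloor w/w_0\rfloor\ge3$, so that $w<\frac43Lw_0$. Form $\mathcal C$ by repeating each $e\in\mathcal C_0$ exactly $L$ times and appending $w-Lw_0$ copies of its mass. The vectors $e(U)$ now have $w$ non-zeros, which gives (E1).

By Lemma 6, a vector of non-zero mass has at least $w$ non-zeros. A non-zero vector of mass zero has at least $1.8Lw_0>w$. This gives (E2). A non-zero vector in $\ker\Phi$ has at least $2.7Lw_0>2w$ non-zeros, which gives (E3).

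Finally, the length is at most $ww_0\max_\lambda|\Sigma_\lambda|$. A view has at most $14h(f+2)^{t-1}$ entries, and (3) follows. ∎

## V. Choice of Parameters

In both proofs we take $q=\min(r,3)$ and $w=K-r+2\in[K/2,K]$. By Proposition 2, it suffices to find an encoder of length at most $n-K$.

### A. High Dimension

*Proof of Theorem 1.* Apply Proposition 3 with

$$t=2,\qquad N=\Bigl\lfloor\frac w6\Bigr\rfloor,\qquad h=\Bigl\lfloor\frac N{120f}\Bigr\rfloor,\qquad\beta=2^\tau,\qquad\tau=\Bigl\lfloor\frac{\log n-1}N\Bigr\rfloor.$$

Here $f=\lceil2\log N\rceil$. For large $K$, all its hypotheses hold. The assumption $\log n\ge K^2$ gives $\tau\ge N$, and $\log(hH)\le fh\le N$. Thus (3) yields

$$\log n_0\le2\log K+56hf\tau\le N\tau\le\log n-1.$$

In particular, $n_0\le n/2\le n-K$. Since $h\ge N/(240f)$ and $\tau\ge(\log n)/(2N)$,

$$b=\frac{h^2\tau}{300}\ge\frac{cK\log n}{\log^2K}$$

for an absolute constant $c>0$. ∎

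### B. Nearly Linear Dimension

Additional axes allow much shorter views, at the cost of using more of them.

*Proof of Theorem 2.* Fix an integer $t\ge2$ with $t>4\gamma$, and take

$$h=\lfloor(\log K)^{1/4}\rfloor,\qquad N=h^t,\qquad\beta=2.$$

Then $f=O_t(\log h)$, and $w_0$ is at most a fixed power of $\log K$. The hypotheses of Proposition 3 hold for large $K$. Since $H=N^h$, (3) gives

$$\log n_0\le\log K+O_t(h^2\log^th)\le\log K+(\log K)^{3/4}.$$

For large $K$ we therefore have $n_0\le K^{1+\varepsilon}-K$ and $b=h^t/300\ge(\log K)^\gamma$. ∎

## VI. Conclusions

With absolutely continuous weights, random merging remains correct down to the uniqueness threshold (1). With integer weights, the condition $\sigma(A)\ge2K$ of [1] marks a sharp boundary. At that Kruskal rank the precision needed is independent of the dimension. One unit below it, two measurement vectors can require $cK\log n/\log^2K$ bits when $K$ is large and $n\ge2^{K^2}$. In this range the union bound over all supports is nearly the best possible argument.

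Our matrices are specially designed, and we make no claim about their conditioning or about random sensing matrices. Two quantitative gaps remain. One is the factor $\log^2K$ in Theorem 1. The other concerns $n$ polynomial in $K$, where we have shown only that the worst-case precision exceeds every fixed power of $\log K$ and is at most $O(K\log K)$.
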